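# The Price of Local Observation Scheduling in Quickest Change Detection with Total Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—A change affects an unknown subset of $M$ independent sensors at an unknown time. Each sensor chooses among finitely many modes with known distributions, positive finite Kullback–Leibler divergences and different costs. We charge the detection delay plus all sampling between the change and the alarm. We determine the worst-case factor that is lost when sensors schedule from their own data instead of receiving feedback, to first order as the average run length to false alarm (ARLFA) grows with the network fixed. Under Pollak's criterion the factor is exactly $4/3$ for every $M\ge2$. Under Lorden's criterion it is $\ln M+O(\ln\ln M)$, and it is $\frac12\sqrt{\ln M}+O(1)$ for identical two-mode sensors. The upper bounds come from explicit cumulative sum algorithms, and the lower bounds cover all local randomized schedules and all fusion rules. Thus feedback has first-order value, and the two criteria can differ by an arbitrarily large factor even for independent Gaussian observations.**

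Keywords: quickest change detection, observation scheduling, total cost, feedback, CuSum, multi-channel.

## I. Introduction

*Motivations:* Consider a network in which every node carries a cheap sensor and an expensive one. Must the fusion center tell the nodes which to use? Ren, Johansson and Shi [1] showed that it need not, provided that only sampling before the change is charged. Each node switches according to its own cumulative sum (CuSum) statistic, and the center adds the statistics as in Mei [2]. The delay is then first-order optimal for every affected subset. Banerjee and Veeravalli [3], [4] had obtained such results for on–off sensing.

The authors of [1] note that their optimality result fails if sampling after the change is also counted, and they leave total cost as future work. In a network, counting this cost creates a coordination problem. An affected node should pay for good observations if it is the only witness. It should not pay if many other nodes are already collecting evidence cheaply. Its own data cannot distinguish these cases, and its only clue is that the alarm has not yet been raised.

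*Contributions:* We add the post-change sampling cost to the delay and keep the ARLFA and pre-change cost constraints of [1]. The sensors are independent, all densities are known, and every mode is informative. All results are first order in the logarithm of the ARLFA, for a fixed network.

With feedback, one scheme is optimal for every affected subset under both minimax criteria (Theorem 1). The *price of local scheduling* is the smallest factor within which a scheme without feedback can match it for all subsets. Its worst-case values are as follows.

| Networks | Pollak | Lorden |
|---|---|---|
| $M\ge2$ arbitrary sensors | $4/3$ | $\ln M+O(\ln\ln M)$ |
| $M$ identical two-mode sensors | $4/3-O(1/M)$ | $\frac12\sqrt{\ln M}+O(1)$ |

For Pollak's criterion we reduce the problem to a deterministic one (Theorem 2). The sharp guarantee is achieved by sensors that raise their bid for information linearly in time (Theorem 3). For Lorden's criterion the sensors instead spend in proportion to the evidence they hold (Theorem 4). The matching lower bounds use histories in which a group of sensors is misled just before the real change (Theorem 5).

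*Other Related Works:* Lubenia and Banerjee [5], [6] treat many experiments and uncertain post-change laws, with one decision maker and pre-change budgets. Cao [7] shows that a vanishing pre-change budget has a first-order cost, and reports heavy sampling after a shift. Controlled sensing with a central controller is studied in [8]. For decentralized detection without sampling costs, Mei [9] attains first-order optimality without feedback.

Our feedback benchmark combines Lai's change of measure [10] with the principle of maximizing information per unit cost, known from sequential testing [11]. The main contribution lies in Theorems 2–5. Waiting before paying is the idea behind ski rental [12], which has multi-agent versions with other objectives [13]. Rising prices are standard in primal–dual online algorithms [14]. A logarithmic cost of missing feedback also appears in distributed mean estimation [15].

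*Paper Organization:* Section II states the problem. Sections III and IV treat Pollak's and Lorden's criteria. Section V gives examples and Section VI concludes. The proofs are in the appendices.

*Notations:* We write $(x)^+=\max(x,0)$, $x\wedge y=\min(x,y)$, $\mathcal M=\{1,\dots,M\}$, and $\mathbf I(g\|f)$ for the Kullback–Leibler divergence.

## II. Problem Setup

Sensor $m\in\mathcal M$ has a finite set $\mathcal U_m$ of modes, containing a default mode $0$. At time $k\geq1$ it selects $\gamma_{m,k}\in\mathcal U_m$ and observes $Z_{m,k}$ in a Borel space. A nonempty set $\Xi\subseteq\mathcal M$ is affected at time $\nu$.

Given the past and the current modes, the observations are independent. In mode $u$, the density of $Z_{m,k}$ is $g_{m,u}$ if $m\in\Xi$ and $k\ge\nu$, and $f_{m,u}$ otherwise. The resulting law is $\mathbb P_\nu^\Xi$, or $\mathbb P_\infty$ if there is no change. Let $\ell_{m,k}$ be the log-likelihood ratio of $Z_{m,k}$ in the selected mode.

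**Assumption 1.** *For all $m,u$, the densities $f_{m,u}$ and $g_{m,u}$ are known and mutually absolutely continuous, and $0<I_{m,u}:=\mathbf I(g_{m,u}\|f_{m,u})<\infty$.*

Let $\mathcal F_k$ be generated by all modes and observations up to time $k$, together with any independent random numbers the center has drawn. A *scheme* consists of a schedule and an $(\mathcal F_k)$-stopping time $T$. Schedules are defined for all $k$, as if the alarm never came. We compare two kinds.

- With *feedback*, the law of the modes at time $k$ may depend on all of $\mathcal F_{k-1}$.
- In a *local* scheme, the modes are independent given $\mathcal F_{k-1}$, and the law of $\gamma_{m,k}$ depends only on $k$ and the past modes and observations of sensor $m$.

Mode $u$ costs $c_{m,u}\ge0$, with $c_{m,0}=0$. The total cost of a change at $\nu$ is
$$K_\nu=\sum_{k=\nu}^{T}\Big(1+\sum_{m\in\mathcal M}c_{m,\gamma_{m,k}}\Big).$$
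Here the costs of the cheapest modes have been absorbed into the cost of one slot of delay, which is taken as the unit. The analogues of the criteria of Pollak [16] and Lorden [17] are
$$R_P^\Xi=\sup_\nu\mathbb E_\nu^\Xi[K_\nu\mid T\ge\nu],\qquad R_L^\Xi=\sup_\nu\operatorname{ess\,sup}\mathbb E_\nu^\Xi[K_\nu\mid\mathcal F_{\nu-1}].$$
Clearly $R_P^\Xi\le R_L^\Xi$. As in [1], for given budgets $\bar c_m>0$, a scheme is *feasible* if
$$\mathbb E_\infty[T]\ge\zeta,\tag{1}$$
$$\limsup_{N\to\infty}\frac1N\mathbb E_\infty\Big[\sum_{k=1}^Nc_{m,\gamma_{m,k}}\,\Big|\,T>N\Big]\le\bar c_m,\qquad m\in\mathcal M.\tag{2}$$
The least cost per unit of information available from $\Xi$ is
$$p_\Xi=\min_{(u_m)_{m\in\Xi}}\frac{1+\sum_{m\in\Xi}c_{m,u_m}}{\sum_{m\in\Xi}I_{m,u_m}}.\tag{3}$$
Theorem 1 shows that $p_\Xi\ln\zeta$ is the first-order optimum with feedback.

**Problem 1.** *For $*\in\{P,L\}$, determine how large the price of local scheduling*
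$$\rho_*=\limsup_{\zeta\to\infty}\ \inf_{\text{feasible local schemes}}\ \max_\Xi\frac{R_*^\Xi}{p_\Xi\ln\zeta}$$
*can be, and find schemes that achieve the best guarantee.*

All our lower bounds remain valid with $\liminf$ in place of $\limsup$ and with (2) omitted.

## III. Main Results

### A. Gated CuSum Schemes and the Feedback Benchmark

Our algorithms use local CuSum statistics and the fusion rule of [2]:
$$s_{m,0}=0,\qquad s_{m,k}=(s_{m,k-1}+\ell_{m,k})^+,\qquad T=\inf\Big\{k:\sum_ms_{m,k}\ge a\Big\}.$$
Let $n=\lceil\sqrt a\rceil$. Sensor $m$ is *alert* at time $k$ if $k>n$ and $\sum_{j=k-n}^{k-1}\ell_{m,j}>0$. A scheme with this stopping time is *gated* if every sensor that is not alert uses mode $0$.

**Lemma 1.** *There is a threshold $a_\zeta\sim\ln\zeta$, depending only on $\zeta$ and the network, for which every gated scheme is feasible when $\zeta$ is large.*

From now on $a=a_\zeta$.

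**Theorem 1.** *Under Assumption 1, every scheme satisfying (1) has $R_P^\Xi\ge(p_\Xi-o(1))\ln\zeta$. One gated scheme with feedback has $R_L^\Xi\le(p_\Xi+o(1))\ln\zeta$ for every $\Xi$.*

*Proof:* Both statements and Lemma 1 are proved in Appendix A. ∎

### B. Reduction to a Deterministic Problem

A *plan* $v$ is a family of step functions $v_m:[0,\infty)\to\mathcal U_m$ with finitely many jumps. Its completion time $t_\Xi$ and cost $J_\Xi(v)$ are defined by
$$\int_0^{t_\Xi}\sum_{m\in\Xi}I_{m,v_m(t)}\,dt=1,\qquad J_\Xi(v)=\int_0^{t_\Xi}\Big(1+\sum_{m\in\Xi}c_{m,v_m(t)}\Big)dt.$$
A plan is implemented by a local gated scheme. An alert sensor uses mode $v_m(d/a)$, where $d$ is the time elapsed since its current run of alert slots began.

**Theorem 2.** *Under Assumption 1, this implementation has $R_P^\Xi\le(J_\Xi(v)+o(1))\ln\zeta$. Moreover, for any weights $\mu_\Xi\ge0$,*
$$\lim_{\zeta\to\infty}\frac1{\ln\zeta}\ \inf_{\text{feasible local schemes}}\sum_\Xi\mu_\Xi R_P^\Xi=\inf_v\sum_\Xi\mu_\Xi J_\Xi(v).$$

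*Proof:* See Appendix B. ∎

### C. The Ascending-Price CuSum Algorithm

The quality of the default modes is measured by
$$\eta=\min_m\frac{I_{m,0}}{\max_uI_{m,u}}\in(0,1].$$
Choose $r\in[0,\sqrt\eta]$ and set $\kappa=(3+r)/(1+r)$. The *AP-CuSum* algorithm implements the plan
$$v_m(t)\in\arg\max_{u\in\mathcal U_m}\{\kappa t\,I_{m,u}-c_{m,u}\},\tag{4}$$
with ties broken in a fixed order.

**Theorem 3.** *Under Assumption 1, AP-CuSum satisfies*
$$R_P^\Xi\le\Big(\frac4{3+r}+o(1)\Big)p_\Xi\ln\zeta\quad\text{for every }\Xi.$$
*Hence*
$$\rho_P\le\frac4{3+\sqrt\eta}.\tag{5}$$
*For every rational value of $\sqrt\eta$ in $(0,1)$, equality holds for some network of identical two-mode Gaussian sensors. For every $M\ge2$, the supremum of $\rho_P$ over networks of $M$ sensors is $4/3$.*

*Proof:* See Appendix C. ∎

**Remark 1.** *With $r=0$, the guarantee is $4/3$, and a sensor needs only its own modes and the threshold $a$. By contrast, the algorithm of [1] is designed to move an affected sensor promptly to its better mode. For identical sensors with divergences $I_0<I_1$ and extra cost $c$, that plan has $J_{\mathcal M}/p_{\mathcal M}\ge McI_0/I_1$.*

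## IV. Local Scheduling under Lorden's Criterion

Lorden's criterion includes histories in which some sensors have already raised their bids when the change occurs. We therefore tie spending to evidence that already counts toward the alarm. Define
$$\tilde s_{m,0}=0,\qquad\tilde s_{m,k}=(\tilde s_{m,k-1}+\ell_{m,k}-I_{m,0})^+,\qquad e_{m,k}=\frac1M+\frac{\theta\,\tilde s_{m,k-1}}a,$$
where $\theta>0$. The *proportional-spending CuSum* (PS-CuSum) algorithm is the following local gated scheme. An alert sensor draws its mode from a distribution that maximizes the mean of $I_{m,u}$, subject to the mean of $c_{m,u}$ being at most $e_{m,k}$.

By *identical two-mode sensors* we mean sensors with modes $\{0,1\}$, common divergences $I_0<I_1$, and a common cost $c$ of mode 1.

**Theorem 4.** *Let Assumption 1 hold and let $M\ge2$.*

1. *Let $\theta_M$ be the positive root of $e^\theta=1+\theta M$. PS-CuSum with $\theta=\theta_M$ shows that*
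$$\rho_L\le2+\theta_M=\ln M+\ln\ln M+O(1).$$
2. *For identical two-mode sensors, PS-CuSum with $\theta=2\sqrt{\ln M}$ shows that*
$$\rho_L\le2+\tfrac12\sqrt{\ln M}.$$

*Proof:* See Appendix D. ∎

No local scheme improves either leading term in the worst case.

**Theorem 5.** *There is an absolute constant $C$ such that the following hold for all sufficiently large $M$.*

1. *Some network of $M$ two-mode Gaussian sensors has $\rho_L\ge\ln M-C\ln\ln M$.*
2. *Some network of $M$ identical two-mode Gaussian sensors has $\rho_L\ge\frac12\sqrt{\ln M-C\ln\ln M}$.*

*Proof:* See Appendix E. ∎

**Corollary 1.** *The ratio $\rho_L/\rho_P$ is unbounded over networks of identical two-mode Gaussian sensors.*

*Proof:* Combine (5) with Theorem 5(2). ∎

**Remark 2.** *The two criteria have the same first-order optimum if feedback is allowed (Theorem 1), or if post-change sampling is free [1]. The separation needs both locality and total cost.*

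## V. Numerical Examples

The numbers below are evaluations of the first-order formulas, not simulations.

*Example 1.* Take five identical sensors with $I_0=1/3$, $I_1=4/3$ and $c=1$, so that $\eta=1/4$. With $r=1/2$, an AP-CuSum sensor switches to mode 1 after $3a/7$ alert slots. The table lists $J_\Xi/p_\Xi$.

| Number affected | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Mode 0 throughout | 2 | 4/3 | 1 | 1 | 1 |
| Mode 1 once alert | 1 | 1 | 1 | 5/4 | 3/2 |
| AP-CuSum | 8/7 | 23/21 | 1 | 31/28 | 8/7 |

This is one of the extremal networks of Appendix C, so no local scheme has a worst ratio below $8/7$.

*Example 2.* For $M=100$, Theorem 4 gives $\rho_L<8.5$ for every network, and $\rho_L<3.1$ for identical two-mode sensors.

## VI. Conclusion and Future Works

When sampling after the change is charged, local scheduling can lose at first order. The worst-case loss is $4/3$ under Pollak's criterion and asymptotically $\ln M$ under Lorden's. We have priced the total cost and have not treated a hard bound on it. Other open questions concern the coefficient of $\ln\ln M$, networks that grow with $\zeta$, and changes that reach the sensors at different times.

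## Appendix A: Proofs of Lemma 1 and Theorem 1

Write $L=\ln\zeta$. In all appendices, $o(\cdot)$ refers to $\zeta\to\infty$ with the network fixed. It is uniform in the scheme, the change time and the earlier history.

### A. Evidence needed for an alarm

A *switched law* $\mathbb Q$ from time $\nu$ draws $Z_{m,k}$, $k\ge\nu$, from the post-change density if $\chi_{m,k}=1$ and from the pre-change density if $\chi_{m,k}=0$. The indicator $\chi_{m,k}$ may depend on $\mathcal F_{k-1}$ and on independent auxiliary variables hidden from the scheme. The *evidence* up to time $k$ is
$$Y_k=\sum_{j=\nu}^k\sum_m\chi_{m,j}I_{m,\gamma_{m,j}}.$$

**Lemma 2.** *Under a switched law, let $\xi_k$ be either $\chi_{m,k}(\ell_{m,k}-I_{m,\gamma_{m,k}})$ or a martingale difference with a fixed bound. For fixed $C$, the conditional mean of $\max_{t\le CL}|\sum_{k=\nu}^{\nu+t}\xi_k|$ given $\mathcal F_{\nu-1}$ is $o(L)$.*

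*Proof:* Bounded differences give $O(\sqrt L)$ by Doob's inequality. In the other case, split $\ell_{m,k}$ according to whether $|\ell_{m,k}|\le L^{1/4}$, and center both parts given the past and the mode. The first part contributes $O(L^{3/4})$. The second contributes at most
$$2(CL+1)\max_{m,u}\mathbb E_{g_{m,u}}\big[|\ell|;\,|\ell|>L^{1/4}\big]=o(L).\qquad∎$$

The next lemma is the argument of Lai [10], applied to switched laws.

**Lemma 3.** *Fix $C>0$ and $\delta\in(0,1)$, and let $H=\lceil CL\rceil<\zeta$. If (1) holds, there is $\nu_0$ with $\mathbb P_\infty(T\ge\nu_0)>0$ and*
$$\mathbb P_\infty(T<\nu_0+H\mid T\ge\nu_0)\le H/\zeta.$$
*Condition on $\{T\ge\nu_0\}$, or on a single history in this event for which the same bound holds. Then every switched law from $\nu_0$ satisfies*
$$\mathbb Q\big(T<\nu_0+H,\ Y_T\le(1-\delta)L\big)=o(1).\tag{6}$$

*Proof:* If no $\nu_0$ of the form $jH+1$ worked, then
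$$\mathbb E_\infty T\le H\sum_{j\ge0}\mathbb P_\infty(T>jH)<H\sum_{j\ge0}(1-H/\zeta)^j=\zeta.$$
The log-likelihood ratio of $\mathbb Q$ against $\mathbb P_\infty$ at time $T$ is $\sum_{k=\nu_0}^{T}\sum_m\chi_{m,k}\ell_{m,k}$. By Lemma 2, on the event in (6) it is at most $(1-\delta/2)L$, apart from a set of probability $o(1)$. The rest of that event has $\mathbb Q$-probability at most $e^{(1-\delta/2)L}H/\zeta=o(1)$. ∎

### B. Proof of Lemma 1

Fix $\lambda\in(0,1)$ and put $\beta_\lambda=\max_{m,u}\int f_{m,u}^{1-\lambda}g_{m,u}^\lambda<1$. Choose $B\ge1$ so that
$$\alpha:=(1+1/B)^M(1+\beta_\lambda)/2<1,$$
and let $W_k=\prod_m(B+e^{\lambda s_{m,k}})$.

Under $\mathbb P_\infty$, given the past and the modes, the factors of $W_k$ are independent. The $m$th has mean at most $B+1+\beta_\lambda z$, where $z=e^{\lambda s_{m,k-1}}$. The ratio of this bound to $B+z$ never exceeds $1+1/B$, and it is at most $(1+\beta_\lambda)/2$ for large $z$. Hence, for some constant $C_1$,
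$$\mathbb E_\infty[W_k\mid\mathcal F_{k-1}]\le\alpha W_{k-1}+C_1.$$
Let $w_k=\mathbb E_\infty[W_k\mid T>k]$ and $h_k=\mathbb P_\infty(T=k\mid T\ge k)$. Since $W_T\ge e^{\lambda a}$,
$$h_k\le e^{-\lambda a}(\alpha w_{k-1}+C_1),\qquad w_k\le\frac{\alpha w_{k-1}+C_1}{1-h_k}.$$
Take $w^*\ge w_0$ with $\alpha w^*+C_1\le(1+\alpha)w^*/2$. Once $w^*e^{-\lambda a}\le(1-\alpha)/2$, induction gives
$$w_k\le w^*,\qquad h_k\le w^*e^{-\lambda a}\quad\text{for all }k.\tag{7}$$
Thus $\mathbb E_\infty T\ge e^{\lambda a}/w^*$. Letting $\lambda\uparrow1$ slowly enough with $\zeta$ gives a threshold $a_\zeta\sim L$ that ensures (1).

Now let $\beta=\beta_{1/2}$, and let $\bar h=O(e^{-a/2})$ be the bound on $h_k$ in (7) for $\lambda=1/2$. Let $S$ be the sum of $t$ consecutive log-likelihood ratios of one sensor. For any schedule and earlier history, Markov's inequality applied to $e^{\pm S/2}$ gives
$$\Pr(S>0)\le\beta^t\ \text{ under }f,\qquad\Pr(S\le y)\le e^{y/2}\beta^t\ \text{ under }g.\tag{8}$$

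Fix $\epsilon>0$. Split $\{1,\dots,N\}$ into residue classes modulo $n$, each of size at most $j=\lceil N/n\rceil$. Within a class, the windows that define alertness are disjoint. By (8) and a union bound, a given sensor is alert at $\epsilon j$ or more times of the class with $\mathbb P_\infty$-probability at most $(2\beta^{n\epsilon})^j$. For large $a$ this is at most $4^{-j}$, whereas
$$\mathbb P_\infty(T>N)\ge(1-\bar h)^{nj}\ge2^{-j}.$$
Given $T>N$, the sensor is therefore alert at more than $\epsilon nj$ times with probability at most $n2^{-j}$, which vanishes as $N\to\infty$. The left side of (2) is at most $\epsilon\max_uc_{m,u}$, and a small $\epsilon$ gives (2). ∎

### C. Typical behavior of gated schemes

For a constant $C_0$, call a path *typical* if all of the following hold:

- $T<\nu+C_0a$.
- The set of alert sensors equals $\Xi$ throughout $[\nu+n,\nu+C_0a]$.
- On $[\nu,\nu+C_0a]$, for each $m\in\Xi$, the partial sums of $\ell_{m,k}$, $I_{m,\gamma_{m,k}}$ and $c_{m,\gamma_{m,k}}$ are within $o(a)$ of the partial sums of their conditional means given $\mathcal F_{k-1}$.

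**Lemma 4.** *For gated schemes and a suitable $C_0$, the path is typical with probability $1-o(1)$ under $\mathbb P_\nu^\Xi(\cdot\mid\mathcal F_{\nu-1})$. Any event of conditional probability $o(1)$ contributes $o(a)$ to the conditional mean of $K_\nu$. Also,*
$$\mathbb P_\infty(\text{some sensor is alert at }\nu\mid T\ge\nu)=o(1).\tag{9}$$

*Proof:* Applying (8) to one affected sensor gives
$$\mathbb P_\nu^\Xi(T\ge\nu+t\mid\mathcal F_{\nu-1})\le e^{a/2}\beta^t.$$
This gives the first property of a typical path. It also bounds the conditional second moment of $K_\nu/a$ uniformly, which gives the claim about rare events. The second property follows from (8) and a union bound over $O(a)$ times. The third follows from Lemma 2. Finally, by (7) and (8), the probability in (9) is at most $M\beta^n(1-\bar h)^{-n}$. ∎

### D. Proof of Theorem 1

Apply Lemma 3 to $\mathbb P_{\nu_0}^\Xi$ with $C=p_\Xi$. If $T\ge\nu_0+H$, then $K_{\nu_0}\ge p_\Xi L$. Otherwise (3) gives $K_{\nu_0}\ge p_\Xi Y_T$. Thus $K_{\nu_0}\ge(1-\delta)p_\Xi L$ with conditional probability $1-o(1)$. Since $\delta$ is arbitrary, the lower bound follows.

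For the upper bound, let the center assign to the current alert set $A$ the modes attaining $p_A$. On a typical path, the modes $u_m^*$ attaining $p_\Xi$ are used from time $\nu+n$ on. Since $\sum_ms_{m,T-1}<a$,
$$(T-\nu-n)^+\sum_{m\in\Xi}I_{m,u_m^*}\le a+o(a).$$
Hence $K_\nu\le p_\Xi a+o(a)$, and Lemma 4 completes the proof. ∎

## Appendix B: Proof of Theorem 2

*Upper bound.* By Lemma 4, we may assume that no sensor is alert at $\nu$ and that the path is typical. The lasting alert run of each affected sensor then begins in $(\nu,\nu+n]$. Since $v_m$ has finitely many jumps, $\gamma_{m,\nu+j}=v_m(j/a)$ for all but $O(n)$ values of $j\le C_0a$. Unaffected sensors spend $O(n)$ in total. Therefore $T-\nu\le(t_\Xi+o(1))a$ and $K_\nu\le(J_\Xi(v)+o(1))a$.

*Lower bound.* Let $I_{\min}=\min_{m,u}I_{m,u}$. Every plan has $t_\Xi\le1/I_{\min}$. Apply Lemma 3 with $C=1/I_{\min}$, and define a random plan by
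$$V_m(t)=\gamma_{m,\nu_0+\lfloor tL\rfloor}\ \text{ for }t<H/L,\qquad V_m(t)=0\ \text{ otherwise}.$$
Under $\mathbb P_{\nu_0}^\Xi(\cdot\mid T\ge\nu_0)$, with probability $1-o(1)$, either $T\ge\nu_0+H$ or $Y_T>(1-\delta)L$. In both cases
$$(T-\nu_0+1)/L\ge t_\Xi(V)-\delta/I_{\min}.$$
The cost per slot and $J_\Xi$ are bounded, and $\delta$ is arbitrary. Hence
$$R_P^\Xi/L\ge\mathbb E_{\nu_0}^\Xi[J_\Xi(V)\mid T\ge\nu_0]-o(1).$$

The value $J_\Xi(V)$ depends only on $(V_m)_{m\in\Xi}$. By locality, the conditional law of these functions given $\mathcal F_{\nu_0-1}$ is the same under $\mathbb P_{\nu_0}^\Xi$ and $\mathbb P_{\nu_0}^{\mathcal M}$. All subsets can therefore be evaluated under one law:
$$\frac1L\sum_\Xi\mu_\Xi R_P^\Xi\ge\mathbb E_{\nu_0}^{\mathcal M}\Big[\sum_\Xi\mu_\Xi J_\Xi(V)\,\Big|\,T\ge\nu_0\Big]-o(1)\ge\inf_v\sum_\Xi\mu_\Xi J_\Xi(v)-o(1).\qquad∎$$

## Appendix C: Proof of Theorem 3

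### A. Upper bound

Fix $\Xi$, and for $p\ge0$ let
$$\phi(p)=\sum_{m\in\Xi}\max_u(pI_{m,u}-c_{m,u}).$$
This function is convex and piecewise linear, with $\phi(0)=0$ and $\phi(p_\Xi)=1$. Its slopes lie between $\sum_\Xi I_{m,0}$ and $\sum_\Xi\max_uI_{m,u}$. Its inverse $\psi$ is therefore concave and piecewise linear, with $\psi(1)=p_\Xi$. The last slope of $\psi$ is at least $r^2$ times the first.

At price $p=\kappa t$, plan (4) collects information at rate $\phi'(p)$ and spends at rate $p\phi'(p)-\phi(p)$. It finishes when $\phi(p)=\kappa$. Integration by parts gives
$$J_\Xi=\frac1\kappa\int_0^{\psi(\kappa)}\big(1+p\phi'(p)-\phi(p)\big)dp=\frac1\kappa\Big[(1-\kappa)\psi(\kappa)+2\int_0^\kappa\psi(y)\,dy\Big]=:\mathcal L\psi.$$
Both $J_\Xi$ and $p_\Xi$ are thus linear in $\psi$. Put $d=(1-r)/(3+r)$, so that $1+d=4/(3+r)$. We must show that $\mathcal L\psi\le(1+d)\psi(1)$.

For $\psi(y)=y$ we have $\mathcal L\psi=1$, which also settles the case $r=1$. For $r<1$, write $\psi(y)=\alpha_0y+\sum_{i\ge1}\alpha_i(y\wedge b_i)$ with nonnegative coefficients. The slope condition reads $(1-r^2)\alpha_0\ge r^2\sum_{i\ge1}\alpha_i$. So $\psi$ is a nonnegative combination of $y$ and the functions
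$$\psi_b(y)=r^2y+(1-r^2)(y\wedge b),\qquad b>0,$$
and it suffices to check these. Using $(1-r^2)/\kappa=d(1+r)^2$, we compute
$$\mathcal L\psi_b-\psi_b(1)=d(1+r)^2\times\begin{cases}b(1-b),&b\le1,\\(b-1)(\kappa-b),&1\le b\le\kappa,\\0,&b\ge\kappa.\end{cases}$$
For $b\le1$,
$$\psi_b(1)-(1+r)^2b(1-b)=\big((1+r)b-r\big)^2\ge0.$$
For $1\le b\le\kappa$,
$$(1+r)^2(b-1)(\kappa-b)\le(1+r)^2(\kappa-1)^2/4=1=\psi_b(1).$$
Hence $J_\Xi\le(1+d)p_\Xi$, and Theorem 2 gives the upper bound.

### B. Sharpness

Any divergence $I>0$ is realized by $f=\mathcal N(0,1)$ and $g=\mathcal N(\sqrt{2I},1)$. We therefore specify Gaussian networks by their divergences.

Let $r\in(0,1)$ be rational, and choose integers $k,M$ with $k/M=r/(2+r)$. Take identical sensors with
$$I_0=\frac{2+r}{(1+r)M},\qquad I_1=\frac{I_0}{r^2},\qquad c=I_1-I_0.$$
Spending equals the information gained in excess of the default rate. So every plan satisfies
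$$J_\Xi=1+t_\Xi\Big(1-\sum_{m\in\Xi}I_{m,0}\Big).\tag{10}$$
In particular $J_{\mathcal M}=1-t_{\mathcal M}/(1+r)$, and $J_\Xi=1+t_\Xi/(1+r)$ when $|\Xi|=k$.

Let a bar denote the average over subsets of size $k$. At time $t_{\mathcal M}$, each such subset has collected information at most 1, and the average amount is $k/M$. Its information rate never exceeds $kI_1$. Therefore
$$\bar t\ge t_{\mathcal M}+\frac{1-k/M}{kI_1}=t_{\mathcal M}+\frac{2r(1+r)}{2+r},\qquad J_{\mathcal M}+\bar J\ge\frac{4(1+r)}{2+r}.$$
Using mode 0 for $\mathcal M$ and mode 1 for the subsets in (3) gives
$$p_{\mathcal M}+\bar p\le\frac{1+r}{2+r}+(1+r)=\frac{(1+r)(3+r)}{2+r}.$$
Theorem 2 now gives $\rho_P\ge4/(3+r)$. For $M\ge4$, the choice $k=1$, $r=2/(M-1)$ yields $\rho_P=4(M-1)/(3M-1)=4/3-O(1/M)$.

Finally, fix $M\ge2$. Give sensor 1 a single mode, with divergence 2. Give sensor 2 divergences $\epsilon$ and $\epsilon+1/\epsilon$, with cost $1/\epsilon$ for the second mode. Then (10) holds for subsets of $\{1,2\}$. Since $t_{\{2\}}\ge t_{\{1,2\}}$ and $t_{\{1,2\}}\le1/2$, for $0<\epsilon<1$ we have
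$$J_{\{1,2\}}+J_{\{2\}}\ge2-\epsilon,\qquad p_{\{1,2\}}+p_{\{2\}}\le\tfrac32+\epsilon.$$
Theorem 2 and $\epsilon\to0$ show that the supremum is $4/3$. ∎

## Appendix D: Proof of Theorem 4

By Lemma 4, it suffices to bound $K_\nu$ on typical paths, for an arbitrary history before $\nu$. Put $k_0=\nu+n$ and $t=T-k_0$. If $t\le0$, then $K_\nu=o(a)$, so assume $t>0$.

Let $\Delta_m(e)\ge0$ be the largest mean of $I_{m,u}-I_{m,0}$ attainable with mean cost at most $e$. For $m\in\Xi$ and $0\le j\le t$, define the nonnegative, nondecreasing sequence
$$x_m(j)=\tilde s_{m,k_0-1}+\sum_{i=0}^{j-1}\Delta_m(e_{m,k_0+i}).$$
Without reflection at zero, $\tilde s_{m,k_0+j-1}$ would be $x_m(j)+o(a)$. Since $x_m\ge0$, reflection adds only $o(a)$. Thus
$$e_{m,k_0+j}=1/M+\theta x_m(j)/a+o(1).\tag{11}$$
Since $s_{m,k}\ge\tilde s_{m,k}$ for all $k$, we also have $s_{m,T-1}\ge x_m(t)+tI_{m,0}-o(a)$. With $X=\sum_{m\in\Xi}x_m(t)$, the stopping rule gives
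$$X+t\sum_{m\in\Xi}I_{m,0}\le a+o(a).\tag{12}$$
From time $k_0$ on, only affected sensors spend. By (11),
$$K_\nu\le t\,(2+\theta X/a)+o(a).\tag{13}$$

To bound $t$, let $(u_m^*)$ attain (3). Each $u_m^*$ maximizes $p_\Xi I_{m,u}-c_{m,u}$, so $\Delta_m^*:=I_{m,u_m^*}-I_{m,0}\ge0$. Write $c_m^*=c_{m,u_m^*}$. Mixing the modes $0$ and $u_m^*$ shows that
$$\Delta_m^*\le\Delta_m(e)\,(1+c_m^*/e)\qquad\text{for all }e>0.$$
Sum this over the allowances at times $k_0,\dots,T-1$. The increments of $x_m$ are bounded, and $x_m(t)\le a+o(a)$. By (11), comparison with an integral gives
$$t\Delta_m^*\le x_m(t)+c_m^*\int_0^a\frac{dx}{1/M+\theta x/a}+o(a)=x_m(t)+ac_m^*\Gamma+o(a),$$
where $\Gamma=\ln(1+\theta M)/\theta$. Summing over $\Xi$ and using (12) gives $t\sum_\Xi I_{m,u_m^*}\le a(1+\Gamma\sum_\Xi c_m^*)+o(a)$. Hence
$$t\le\max(1,\Gamma)\,p_\Xi a+o(a).\tag{14}$$

For $\theta=\theta_M$ we have $\Gamma=1$. Then (12)–(14) give $K_\nu\le(2+\theta_M)p_\Xi a+o(a)$, which is part 1.

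For part 2, put $k=|\Xi|$ and $q=c/(I_1-I_0)$. Each ratio in (3) is a weighted average of $1/(kI_0)$ and $q$, so one of two cases holds.

*Case $p_\Xi\ge1/(kI_0)$.* Let $y=tkI_0/a\le1+o(1)$. By (12) and (13),
$$K_\nu\le\frac a{kI_0}\,y\big(2+\theta(1-y)\big)+o(a)\le(2+\theta/4)\,p_\Xi a+o(a).$$

*Case $p_\Xi\ge q$.* The mean spending of a sensor in a slot is $q\Delta_m(e)$. Total spending is therefore at most $qX+o(a)\le p_\Xi a+o(a)$. By (14),
$$K_\nu\le\big(1+\max(1,\Gamma)\big)p_\Xi a+o(a).$$

For $\theta=2\sqrt{\ln M}$ we have $\Gamma\le(\ln M+\theta)/\theta=1+\frac12\sqrt{\ln M}$. Both factors are then at most $2+\frac12\sqrt{\ln M}$. ∎

## Appendix E: Proof of Theorem 5

A sensor that might be the only witness must buy evidence quickly. We use this to find a moment at which a small random group of such sensors spends fast but holds too little evidence for an alarm. The real change is placed at that moment.

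### A. Preparations

Fix a large $M$, and set $\epsilon=1/\ln M$ and $\delta=\epsilon^3$. Suppose that, along a sequence $\zeta\to\infty$, local schemes satisfy (1) and
$$R_L^\Xi\le\rho\,p_\Xi L\quad\text{for all }\Xi,\tag{15}$$
where $1\le\rho\le1/\epsilon$ is fixed.

Take $\nu_0$ from Lemma 3, with $H$ specified below. The histories in $\{T\ge\nu_0\}$ whose conditional probability of an alarm within $H$ slots is at most $H/\zeta$ form a set of positive probability. By Fubini's theorem, we can fix one for which the conditional bounds in (15) hold for almost every continuation. Condition on it and relabel $\nu_0$ as time 1. Two facts follow.

First, by locality, the sensors are independent under any switched law in which each sensor is switched using only its own past and its own auxiliary variable.

Second, suppose that from a fixed time $\nu'$ on, a switched law $\mathbb Q$ gives post-change data to exactly one nonempty set $\Xi$. This set may depend on the earlier history and the auxiliary variables. That history has a law absolutely continuous with respect to $\mathbb P_\infty$, so
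$$\mathbb E_{\mathbb Q}K_{\nu'}\le\rho L\max\{p_\Xi:\Xi\text{ can occur under }\mathbb Q\}.\tag{16}$$

All sensors below have two modes, and mode 1 costs $1/\delta$. A *class of price $q$* is a set of $N$ sensors with $I_{m,1}=1/(\delta q)$. If $\Xi$ meets the class, then $p_\Xi\le(1+\delta)q$. The *quota* of a sensor in the class is $\lceil\delta^2qL\rceil$ samples in mode 1. A full quota carries evidence $\delta L+o(L)$ and costs at least $q\delta L$.

Run sensor $m$ on pre-change data before $\nu$ and post-change data from $\nu$ on. Let $y_m^\nu(t)$ be the fraction of its quota taken in slots $\nu,\dots,\nu+t-1$, capped at 1. Let $\sigma_m^\nu$ be the first $t$ with $y_m^\nu(t)=1$.

Call the class *$(\nu,\tau)$-fast* if $\Pr(\sigma_m^\nu\le\tau)\ge\delta$ for each of its sensors. By Markov's inequality, a sufficient condition is
$$\mathbb E[\sigma_m^\nu\wedge\tau]\le(1-\delta)\tau\quad\text{for each }m\text{ in the class}.\tag{17}$$
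Put $\Lambda=\ln(\delta^7N)-2$. In both networks below, $\Lambda=\ln M-O(\ln\ln M)$ and $1\le\Lambda\le1/\epsilon$.

**Lemma 5.** *Let a class be $(\nu,\tau)$-fast and let $0<x\le1$. For large $L$ there are an integer $t<\tau$ and a number $\pi\le\delta^5$ with the following property. Let $B_m$ be independent Bernoulli$(\pi)$ variables, independent of the sensors, and put $D_m(h)=\delta B_my_m^\nu(t+h)$. Then, for all integers $0\le h\le\tau/\Lambda$,*
$$\sum_m\mathbb ED_m(0)=x,\qquad\sum_m\mathbb E[D_m(h)-D_m(0)]\ge\frac{x\Lambda h}\tau.\tag{18}$$

*Proof:* The function $F(t)=\sum_m\mathbb Ey_m^\nu(t)$ starts at zero, is nondecreasing, and has increments $o(1)$. Also $F(\tau)\ge\delta N=e^{\Lambda+2}\delta^{-6}$.

Let $t_0$ be the first time with $F(t_0)\ge\delta^{-6}$. Let $t$ minimize $\ln F(t)-\Lambda t/\tau$ over the integers in $[t_0,\tau+\tau/\Lambda]$. This expression is at most $\ln\delta^{-6}+o(1)$ at $t_0$, and at least $\ln\delta^{-6}+1$ on $[\tau,\tau+\tau/\Lambda]$. Hence $t<\tau$. Minimality gives $F(t+h)\ge F(t)e^{\Lambda h/\tau}$ for $h\le\tau/\Lambda$. Take $\pi=x/(\delta F(t))$. ∎

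For fixed $h$, the variables $D_m(h)$ are independent and lie in $[0,\delta]$. If their means sum to $\bar x\le1$, their variances sum to at most $\delta$. Chebyshev's inequality then gives, for each $m$,
$$\Pr\Big(\sum_{i\ne m}D_i(h)\le\bar x+\epsilon\Big)\ge1-\epsilon.\tag{19}$$
This event is independent of sensor $m$, and it implies $\sum_iD_i(h)\le\bar x+\epsilon+\delta$.

### B. Proof of part 1

Let $\bar j=\lceil\delta^{-2}\rceil$, $N=\lfloor M/\bar j\rfloor$ and $\omega=\delta^2\epsilon/(4\bar jM)$. The network has classes $j=1,\dots,\bar j$ of prices $q_j=\omega^{j-1}$, and every $I_{m,0}$ equals $\omega$. Leftover sensors are arbitrary and never receive post-change data. Put
$$\tau_j=\big\lceil2\epsilon^{-1}(1-\delta)^{j-1}q_jL\big\rceil,\qquad H=\lceil3\bar jL/\epsilon\rceil.$$
For large $L$, these choices ensure the following:

- $\sum_j\tau_j\le H$ and $\tau_{j+1}\le\tau_j/\Lambda$.
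- All mode-0 samples in $H$ slots carry evidence at most $M\omega H\le\delta L$.
- The mode-1 samples of class $j$ in any $\tau_{j+1}$ slots carry evidence at most $N\tau_{j+1}/(\delta q_j)\le\delta L$.

Suppose that (15) holds with $\rho=(1-4\epsilon)\Lambda$. We prove by induction that class $j$ is $(\nu_j,\tau_j)$-fast for some $\nu_j\le1+\sum_{i<j}\tau_i$.

*Base step.* Let a single sensor $m$ of class 1 be affected at $\nu_1=1$. Through slot $\sigma_m^1\wedge\tau_1$, the evidence is at most $2\delta L+o(L)$. By (6), the alarm comes later with probability $1-o(1)$. Each slot costs at least 1, so (16) gives
$$\mathbb E[\sigma_m^1\wedge\tau_1]\le\rho(1+\delta)L+o(L).\tag{20}$$
This implies (17), since $\tau_1\ge2\rho L$.

*Induction step.* Apply Lemma 5 to class $j$ with $x=1-2\epsilon$, and put $\nu_{j+1}=\nu_j+t$. Fix a sensor $m'$ of class $j+1$. Define $\mathbb Q$ as follows.

- A class-$j$ sensor with $B_m=1$ receives post-change data from $\nu_j$ on. If it fills its quota before $\nu_{j+1}$, it then returns permanently to pre-change data.
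- Sensor $m'$ receives post-change data from $\nu_{j+1}$ on.
- All other observations are pre-change.

Each $D_m$ is constant once its quota is filled, so these processes have the law in Lemma 5. They are independent of $\sigma'=\sigma_{m'}^{\nu_{j+1}}\wedge\tau_{j+1}$.

Let $G=\{\sum_mD_m(0)\le1-\epsilon+\delta\}$. We bound the evidence on $G$ through slot $\nu_{j+1}+\sigma'-1\le H$. The mode-1 samples of class $j$ before $\nu_{j+1}$ contribute at most $(1-\epsilon+\delta)L+o(L)$. There are three other sources: the later mode-1 samples of class $j$, the quota of $m'$, and the mode-0 samples. Each contributes at most $\delta L+o(L)$. The total is below $(1-\delta)L$.

By (6), on $G$ no alarm occurs through that slot, apart from a set of probability $o(1)$. Outside this set,
$$K_{\nu_{j+1}}\ge q_jL\,\mathbf 1_G\sum_m\big(D_m(\sigma')-D_m(0)\big).$$
The $m$th summand is independent of the event in (19), taken with $h=0$, and that event implies $G$. Also, the affected set from $\nu_{j+1}$ on contains $m'$. Taking expectations and using (16), (18) and (19), we get
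$$\rho(1+\delta)q_{j+1}L\ge(1-\epsilon)(1-2\epsilon)\,q_jL\,\frac{\Lambda\,\mathbb E\sigma'}{\tau_j}-o(L).$$
Since $q_{j+1}\tau_j/q_j=\tau_{j+1}/(1-\delta)+o(L)$,
$$\frac{\mathbb E\sigma'}{\tau_{j+1}}\le\frac{(1-4\epsilon)(1+\delta)}{(1-3\epsilon)(1-\delta)}+o(1)<1-\delta.$$
This is (17) for class $j+1$, and the induction is complete.

A quota can be filled within $\tau_{\bar j}$ slots only if $\tau_{\bar j}\ge\delta^2q_{\bar j}L$. Letting $L\to\infty$, this requires $2\epsilon^{-1}(1-\delta)^{\bar j-1}\ge\delta^2$. That is false for large $M$, because $(1-\delta)^{\bar j-1}\le e^{1-1/\delta}$. Hence
$$\rho_L\ge(1-4\epsilon)\Lambda=\ln M-O(\ln\ln M).\qquad∎$$

### C. Proof of part 2

Take one class, with $N=M$, price $q=1$ and $I_0=1/(\delta M)$. Then $p_{\mathcal M}\le\delta$. Put
$$\tau=\lceil\rho L/(1-\delta)^3\rceil,\qquad H=\lceil3L/\epsilon\rceil.$$
For large $M$, the mode-0 samples of one sensor in $H$ slots carry evidence below $\delta L$. So (20) holds with $\tau$ in place of $\tau_1$, and the class is $(1,\tau)$-fast.

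Apply Lemma 5 with $x=1/2$. Let $h_0=\lfloor(\frac12-4\epsilon)\delta L\rfloor$, which is at most $\tau/\Lambda$. Let $h\le h_0$ be the least integer with
$$\sum_m\mathbb E[D_m(h)-D_m(0)]\ge\frac{\Lambda h_0}{2\tau}.\tag{21}$$
The right side is at most $\epsilon^2/4$, and the left side has increments $o(1)$. Hence $\sum_m\mathbb ED_m(h)\le\frac12+\epsilon^2$.

Define $\mathbb Q$ as follows. During slots $1,\dots,t$, each sensor with $B_m=1$ receives post-change data until it fills its quota, and all other observations are pre-change. From slot $t+1$ on, all $M$ sensors receive post-change data. Again the $D_m$ have the law in Lemma 5. Let
$$G=\Big\{\sum_mD_m(h)\le\tfrac12+2\epsilon,\ \ \sum_mB_m\le\delta^3M\Big\}.$$
We claim that, apart from a set of probability $o(1)$,
$$K_{t+1}\ge L\,\mathbf 1_G\sum_m\big(D_m(h)-D_m(0)\big).\tag{22}$$
If $T>t+h$, this follows by counting mode-1 samples.

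Suppose instead that $G$ holds and $T\le t+h$. The evidence through slot $t$ is at most
$$L\sum_mD_m(0)+\delta^3MI_0\tau+o(L)\le L\sum_mD_m(0)+\delta L.$$
After slot $t$, mode-0 samples add at most $MI_0h_0\le(\frac12-4\epsilon)L$. The evidence of a mode-1 sample equals its cost, so those samples add at most $K_{t+1}$. By (6) we may assume that $Y_T>(1-\delta)L$. Then
$$K_{t+1}>L\Big(\tfrac12+4\epsilon-2\delta-\sum_mD_m(0)\Big)\ge L\sum_m\big(D_m(h)-D_m(0)\big),$$
which proves (22).

For each $m$, intersect the event in (19) with $\{\sum_{i\ne m}B_i\le\delta^3M-1\}$. The intersection is independent of sensor $m$ and implies $G$. Since $\pi\le\delta^5$, Markov's inequality shows that it has probability at least $1-2\epsilon$. Now (16), (21) and (22) give
$$\rho\,\delta L\ge(1-2\epsilon)L\,\frac{\Lambda h_0}{2\tau}-o(L).$$
Letting $L\to\infty$,
$$\rho^2\ge\tfrac14(1-2\epsilon)(1-8\epsilon)(1-\delta)^3\Lambda=\tfrac14\ln M-O(\ln\ln M).$$
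This holds for every $\rho\in[1,\ln M]$ for which (15) is achievable, which proves part 2. ∎
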